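# Stable Conditional Independence Implication in Randomized Time $O^*(3^{n/3})$, with a Matching Lower Bound under Randomized SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

The implication problem for stable conditional independence (CI) is known to be coNP-complete. We show that, over $n$ random variables, it is decided by a randomized algorithm with one-sided error in time $O^*(3^{n/3})$. Under the randomized Strong Exponential Time Hypothesis (SETH), no smaller base is possible. This lower bound, and coNP-hardness, hold even when the premises imply their own stability. More precisely, the algorithm takes time $O^*(3^{d/3})$ if every premise omits at most $d$ variables. We also prove that implication is decidable in deterministic polynomial time when the given list of premises is closed under strong union. When stability is imposed on the premises, the valid implications are the same for discrete and for arbitrary random variables.

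*Key words:* conditional independence, stable conditional independence, implication problem, exact exponential algorithms, computational complexity

## 1 Introduction

Reasoning about conditional independence requires deciding which statements follow from those already known. A CI statement $I(A,B|C)$ asserts that the sets of random variables $A$ and $B$ are independent once $C$ is observed. For unrestricted statements about discrete random variables, implication is undecidable [1,2]. For *saturated* statements, which mention every variable, it is decidable in polynomial time [3,4].

Stable CI lies between these extremes. A statement is stable if it persists when further variables are observed. The notion was introduced by Matúš [5] and used by de Waal and van der Gaag [6] to shorten representations of independence. It covers both saturated statements and separation in Markov networks. Building on a lattice characterization of implication [7], Niepert, Van Gucht, and Gyssens proved that the stable implication problem is coNP-complete [8, Theorem 30], and solved it by translation to propositional logic.

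That theorem leaves the cost of the problem undetermined. Exhaustive search takes time $O^*(2^n)$, where $O^*$ hides factors polynomial in the input length. The best bound we can obtain from earlier techniques is $O^*(1.5^n)$, by the monotone local search of Fomin, Gaspers, Lokshtanov, and Saurabh [9]. The theorem also says nothing about statements that are nearly saturated. Moreover, its reduction treats stability as an assumption, and the premises it produces need not imply their own stability.

In this paper, we determine the optimal base of the exponent for randomized algorithms, assuming randomized SETH. It is $3^{1/3}\approx1.4422$. Call the number of variables that a statement omits its *defect*. We show that

1. stable implication is decidable in randomized time $O^*(3^{d/3})$ and polynomial space, where $d\le n-2$ is the largest defect of a premise;
2. under randomized SETH, no algorithm takes time $O^*(\gamma^n)$ with $\gamma<3^{1/3}$, even on premises that imply their own stability, and the problem remains coNP-hard on such premises;
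3. the problem is in P if the defect is $O(\log n)$ or the premises are listed together with all their consequences under strong union; and
4. with stability imposed on the premises, the valid implications do not change if the random variables take values in arbitrary measurable spaces.

The constant $3^{1/3}$ is familiar from the bound of Moon and Moser on maximal independent sets [10]. It also appears in the algorithm of Lonc and Truszczyński for minimal models of 2-CNF formulas [11] and, with degeneracy in the exponent, in the clique algorithm of Eppstein, Löffler, and Strash [12]. These results concern constraints on pairs. Our constraints have conditioning sets of any size, so new conflicts can appear whenever a variable is discarded.

We resolve conflicts by moving weight from one variable to another. Moving weight between two elements that never occur together is the symmetrization argument of Motzkin and Straus [13], used for hypergraphs by Frankl and Rödl [14]. The random form of the move is the pivotal step of Deville and Tillé [15]. We show that combining these two ideas gives an implication algorithm that matches the conditional lower bound.

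## 2 Conditional Independence

We fix a finite set $S$ of $n\ge2$ random variables. We write $Kx$ for $K\cup\{x\}$ and $ab$ for $\{a,b\}$.

**Definition 1** *A* CI statement *is an expression $I(A,B|C)$ with $A,B,C\subseteq S$ pairwise disjoint and $A,B$ non-empty. Its* defect *is $|S-(A\cup B\cup C)|$, and it is* saturated *if its defect is $0$. The defect of a set of statements is the largest defect of a member, or $0$ if the set is empty.*

Unless stated otherwise, variables may take values in arbitrary measurable spaces. A probability measure is *discrete* if all domains are finite, and *binary* if all domains are $\{0,1\}$.

**Definition 2** *A probability measure* satisfies *$I(A,B|C)$ if $A$ and $B$ are conditionally independent given $C$. Equivalently, $\mathbb E[f\mid A\cup C]=\mathbb E[f\mid C]$ almost surely for every square-integrable function $f$ of $B\cup C$.*

*For a class $\mathcal P$ of measures, $\mathcal C\models_{\mathcal P}c$ means that every measure in $\mathcal P$ satisfying all statements of $\mathcal C$ satisfies $c$. We omit the subscript for the class of discrete measures.*

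Every probability measure obeys symmetry and the equivalence

$$I(A,B\cup D|C)\iff I(A,D|C)\ \text{ and }\ I(A,B|C\cup D);$$

see [16]. The forward direction comprises *decomposition* and *weak union*. The backward direction is *contraction*.

We need one further rule. For discrete measures, it follows from the conditional information inequality of Zhang and Yeung [17]. The proof below does not use entropy.

**Lemma 3** *Let $a,b,x,y$ be distinct variables outside $K$. Every probability measure that satisfies $I(x,y|K)$, $I(x,y|Ka)$, $I(a,b|Kx)$, and $I(a,b|Ky)$ satisfies $I(a,b|K)$.*

**Proof:** Let $E$ and $E_v$ be the conditional expectation operators on $L^2$ given $K$ and $Kv$, respectively. Since $EE_v=E_vE=E$, the operator $Q_v=E_v-E$ is an orthogonal projection, and

$$Q_uQ_v=E_uE_v-E,\qquad Q_uQ_zQ_v=E_uE_zE_v-E.$$

By Definition 2, $I(u,v|K)$ is equivalent to $Q_uQ_v=0$. If $I(u,v|Kz)$ holds, then $\mathbb E[E_vf\mid Kuz]=E_zE_vf$ for all $f$. Applying $E_u$ gives $Q_uQ_v=Q_uQ_zQ_v$.

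The first two hypotheses therefore give $Q_yQ_aQ_x=Q_yQ_x=0$. The last two show that $T=Q_bQ_a$ equals both $Q_bQ_yQ_a$ and $Q_bQ_xQ_a$. Hence

$$TT^*=(Q_bQ_yQ_a)(Q_aQ_xQ_b)=Q_b(Q_yQ_aQ_x)Q_b=0 .$$

Thus $T=0$, which is $I(a,b|K)$. ∎

## 3 Stable Conditional Independence

Stability of a list of premises can be assumed, implied, or written out. The next definition separates these three situations.

**Definition 4** *The* strong union closure *of a set $\mathcal C$ of CI statements is*

$$\mathcal C^{\uparrow}=\{I(A,B|C')\mid I(A,B|C)\in\mathcal C,\ C\subseteq C'\subseteq S-(A\cup B)\}.$$

*We call $\mathcal C$* stable *if $\mathcal C\models\sigma$ for all $\sigma\in\mathcal C^\uparrow$, and* explicitly stable *if $\mathcal C=\mathcal C^\uparrow$. The problem* `STABLE-IMPLICATION` *asks, given $S$, an arbitrary set $\mathcal C$, and a statement $c$, whether $\mathcal C^\uparrow\models c$.*

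Our notion of a stable set is that of [8, Definition 9]. For a stable set, $\mathcal C^\uparrow\models c$ is equivalent to the ordinary implication $\mathcal C\models c$. We prove upper bounds for arbitrary $\mathcal C$ and lower bounds for stable $\mathcal C$.

**Example 5** *The reduction in [8, Example 29] produces $\{I(a,c|\emptyset),I(c,d|ab),I(c,e|ab)\}$. Let $a,c$ be independent fair bits, let $b$ be their sum modulo 2, and let $d,e$ be constant. The three statements hold, but $I(a,c|b)$ fails. Hence this set is not stable, and its stability is an additional assumption.*

### 3.1 The Implication Problem and Coherent Sets

It is convenient to work with complements of the sets in the semi-lattices of [7].

**Definition 6** *The statement $I(A,B|C)$* cuts *$X\subseteq S$ if $X$ meets $A$, meets $B$, and is disjoint from $C$. A set is* coherent *for $\mathcal C$ if no statement of $\mathcal C$ cuts it. A* witness *for $(\mathcal C,c)$ is a coherent set that is cut by $c$.*

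**Example 7** *For $\mathcal C=\{I(a,b|c)\}$, the set $abc$ is coherent and its subset $ab$ is not. If instead $\mathcal C$ consists of the statements $I(a,b|\emptyset)$ for the edges $ab$ of a graph, then the coherent sets are the independent sets of that graph.*

Although coherence does not pass to subsets, a cut constrains all subsets.

**Lemma 8** *If $I(A,B|C)\in\mathcal C$ cuts $X$, then every coherent subset of $X$ lies in $X-A$ or in $X-B$.*

**Proof:** A subset of $X$ is disjoint from $C$. If it meets both $A$ and $B$, it is cut. ∎

For discrete measures, the following theorem is the lattice characterization of [7], restated in [8, Theorem 14]. Lemma 3 allows us to remove discreteness.

**Theorem 9** *Let $\mathcal P$ be any class of probability measures over $S$ that contains the binary measures. Then $\mathcal C^\uparrow\models_{\mathcal P}c$ if and only if $(\mathcal C,c)$ has no witness.*

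**Proof:** Let $W$ be a witness. As in [4], let $P_W$ be the measure under which all variables in $W$ equal one fair bit and all other variables equal $0$. It violates exactly the statements that cut $W$. If a member of $\mathcal C^\uparrow$ cuts $W$, so does the member of $\mathcal C$ from which it arose. Hence $P_W$ satisfies $\mathcal C^\uparrow$ and violates $c$.

Conversely, suppose that there is no witness. Write $c=I(A_0,B_0|C_0)$, and let $P$ satisfy $\mathcal C^\uparrow$. Fix $a\in A_0$ and $b\in B_0$. We prove by downward induction on $|K|$ that $P$ satisfies $I(a,b|K)$ whenever $C_0\subseteq K\subseteq S-ab$.

The set $X=S-K$ is cut by $c$, so it is also cut by some $I(A,B|C)\in\mathcal C$. Choose $x\in A\cap X$ and $y\in B\cap X$. For $K\subseteq K'\subseteq S-xy$, the statement $I(A,B|K'-(A\cup B))$ belongs to $\mathcal C^\uparrow$. By weak union and decomposition, $P$ satisfies $I(x,y|K')$. By induction, it also satisfies $I(a,b|Kz)$ for every $z\in X-ab$. There are three cases.

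- If $xy=ab$, we are done.
- If the pairs share one element, we may assume by symmetry that $x=a$. Then $I(a,y|K)$ and $I(a,b|Ky)$ give $I(a,b|K)$ by contraction and decomposition.
- If the pairs are disjoint, Lemma 3 gives $I(a,b|K)$.

This completes the induction. Adding the elements of $B_0$ one at a time by contraction gives $I(a,B_0|K)$ for all $a\in A_0$ and $C_0\subseteq K\subseteq C_0\cup(A_0-a)$. Adding the elements of $A_0$ in the same way gives $c$. ∎

## 4 Implication Testing Using Random Elimination

By Theorem 9, testing an implication amounts to searching for a witness. Every coherent set that contains a witness and avoids the conditioning set of $c$ is again a witness. It therefore suffices to find a coherent *superset* of an unknown coherent set, within a prescribed set of variables.

### 4.1 The Elimination Procedure

The procedure in Figure 1 discards variables until the remaining set is coherent. Ties among statements and variables are broken by any fixed rule.

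```
eliminate (Y : set) X : set
  X := Y;  w(v) := 1 for all v in Y
  while some I(A,B|C) in 𝒞 cuts X
    begin
      choose a in A ∩ X and b in B ∩ X
      with probability w(a) / (w(a) + w(b))
        w(a) := w(a) + w(b);  w(b) := 0;  X := X − {b}
      otherwise
        w(b) := w(a) + w(b);  w(a) := 0;  X := X − {a}
    end
  return X
```

Fig. 1. A randomized procedure that returns a coherent subset of $Y$.

**Example 10** *Let $\mathcal C=\{I(a,b|\emptyset),I(a,c|\emptyset),I(b,c|\emptyset)\}$ and $Y=abc$. Suppose that $a$ and $b$ are compared first. The survivor has weight 2 and then beats $c$ with probability $2/3$. Each singleton is thus returned with probability $1/3$. With fair coins, $\{a\}$ would be returned with probability only $1/4$.*

**Theorem 11** *For every coherent $W\subseteq Y$, the set returned by* `eliminate`$(Y)$ *contains $W$ with probability at least $3^{-|Y|/3}$.*

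**Proof:** Let $k=|Y|$. There are at most $k$ iterations. Throughout, the weights are non-negative integers with sum $k$, and $X$ is the set of variables of positive weight. Consider

$$M=\prod_{v\in W}w(v).$$

Initially $M=1$, and at all times $M>0$ if and only if $W\subseteq X$.

We claim that, given the history, an iteration preserves the expected value of $M$. If $M=0$, it remains $0$. Otherwise $W\subseteq X$, and Lemma 8 shows that at most one of $a,b$ belongs to $W$. If neither does, $M$ is unchanged. If, say, $a\in W$, then the only factor of $M$ that changes is $w(a)$. Its expected new value is

$$\frac{w(a)}{w(a)+w(b)}\,\bigl(w(a)+w(b)\bigr)=w(a).$$

This proves the claim. Hence the final value of $M$ has expectation $1$.

Every integer $j\ge0$ satisfies $j^3\le3^j$. This is immediate for $j\le3$, and it follows for larger $j$ because $(1+1/j)^3<3$ when $j\ge3$. Consequently,

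$$M\le\prod_{v\in W}3^{w(v)/3}\le3^{k/3}.$$

At termination we therefore have $1=\mathbb E[M]\le3^{k/3}\Pr[W\subseteq X]$. ∎

Fair random bits suffice to implement the procedure. All denominators divide $k!$, so one uniform integer below $(k!)^k$ determines a run. A single rejection step produces such an integer with probability at least $1/2$. Thus it is enough to double the number of runs below.

### 4.2 Nearly Saturated Statements

For saturated statements, the two sets in Lemma 8 are disjoint, and repeated splitting is the idea behind Beeri's algorithm [3]. When the defect is small, the two sets overlap in few variables.

**Lemma 12** *Let $\mathcal C$ have defect $d$, and let $X_0\subseteq S$. In polynomial time, one can compute a list of at most $n-d$ subsets of $X_0$ such that*

*(a) each listed set is coherent or has at most $d+1$ elements; and*

*(b) each coherent subset of $X_0$ lies in a listed set.*

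**Proof:** Start with the list $(X_0)$. While some listed set $X$ with $|X|\ge d+2$ is cut by a statement $I(A,B|C)\in\mathcal C$, replace $X$ by $X_1=X-A$ and $X_2=X-B$. Property (b) is preserved by Lemma 8, and (a) holds at termination.

Put $\mu(X)=\max\{1,|X|-d\}$. We show that each replacement satisfies $\mu(X_1)+\mu(X_2)\le\mu(X)$. Both $X_1$ and $X_2$ are proper subsets of $X$, and their union is $X$. Their intersection avoids $A\cup B\cup C$, so $|X_1|+|X_2|\le|X|+d$.

If both sets have more than $d$ elements, then

$$\mu(X_1)+\mu(X_2)=|X_1|+|X_2|-2d\le|X|-d.$$

Otherwise, one term equals $1$ and the other is at most $|X|-1-d$, which gives the same bound.

The sum of $\mu$ over the list therefore never exceeds $\mu(X_0)\le n-d$. Each listed set contributes at least $1$, and each replacement lengthens the list. Hence there are fewer than $n-d$ replacements. ∎

### 4.3 Some Combinatorics of Coherent Sets

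These arguments extend the bound of Moon and Moser to arbitrary conditioning sets.

**Corollary 13** *A set of CI statements of defect $d$ has at most $\min\{3^{n/3},\,(n-d)\,3^{(d+1)/3}\}$ maximal coherent sets.*

**Proof:** If $W\subseteq Y$ is a maximal coherent set, then `eliminate`$(Y)$ returns exactly $W$ with probability at least $3^{-|Y|/3}$. These events are disjoint for different $W$, so $Y$ contains at most $3^{|Y|/3}$ such sets. Taking $Y=S$ gives the first bound. For the second, use the list of Lemma 12 with $X_0=S$. A coherent member of the list contains at most one maximal coherent set, and every other member contains at most $3^{(d+1)/3}$. ∎

When $3$ divides $n$, disjoint copies of Example 10 attain the first bound.

## 5 Computational Complexity of the Stable CI Implication Problem

We now construct hard instances. They must spend only three random variables on each ternary choice, and their stability must follow from a short list of premises.

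**Definition 14** *A* ternary system *on $N$ positions is a set $\Phi$ of partial maps from $\{1,\dots,N\}$ to $\{0,1,2\}$. A* solution *is a total map that extends no member of $\Phi$.*

*Given $\Phi$, let $T_i=\{v_{i,0},v_{i,1},v_{i,2}\}$ and $S=\{r,s\}\cup T_1\cup\dots\cup T_N$. For $\alpha\in\Phi$, put*

$$K_\alpha=\{v_{i,j}\mid i\in\operatorname{dom}\alpha,\ j\ne\alpha(i)\}.$$

*The set $\mathcal C(\Phi)$ consists of the following statements, where $1\le i\le N$:*

- (R1) *$I(v,\,T_i-v\mid Y)$, for $v\in T_i$ and $Y\subseteq S-T_i$ with $|Y|\le1$;*
- (R2) *$I(y,\,S-T_i-y\mid T_i)$, for $y\in S-T_i$;*
- (R3) *$I(r,\,S-K_\alpha-r\mid K_\alpha)$, for $\alpha\in\Phi$.*

There are $n=3N+2$ variables and $O(N^2)+|\Phi|$ statements. The defect is less than $3N$.

**Lemma 15** *The pair $(\mathcal C(\Phi),I(r,s|\emptyset))$ has a witness if and only if $\Phi$ has a solution.*

**Proof:** Let $W$ be a witness, so that $r,s\in W$. By (R2) with $y=r$, the set $W$ meets every $T_i$. By (R1) with $Y=\emptyset$, it contains at most one element of each $T_i$. Hence

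$$W=\{r,s\}\cup\{v_{i,\beta(i)}\mid1\le i\le N\}$$

for a total map $\beta$. By (R3), $W$ meets every $K_\alpha$. This says that $\beta$ extends no $\alpha\in\Phi$.

Conversely, define $W$ by this formula from a solution $\beta$. No statement in (R1) cuts $W$, because $|W\cap T_i|=1$. No statement in (R2) or (R3) cuts $W$, because $W$ meets its conditioning set. Thus $W$ is a witness. ∎

**Lemma 16** *The set $\mathcal C(\Phi)$ is stable.*

**Proof:** The statements in (R2) and (R3) are saturated, so strong union adds nothing to them. Let $P$ be a discrete measure satisfying $\mathcal C(\Phi)$. Fix $v\in T_i$ and put $U=T_i-v$. We must show that $P$ satisfies $I(v,U|Y)$ for every $Y=\{y_1,\dots,y_\ell\}\subseteq S-T_i$.

It suffices to consider values $\mathbf v,\mathbf u,\mathbf y_j$ of $v,U,y_j$ that have positive marginal probability. By (R1), we have $P(\mathbf v,\mathbf u)=P(\mathbf v)P(\mathbf u)>0$ and $P(\mathbf v,\mathbf u,\mathbf y_j)=P(\mathbf v,\mathbf y_j)P(\mathbf u,\mathbf y_j)/P(\mathbf y_j)$. Hence

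$$P(\mathbf y_j\mid\mathbf v,\mathbf u)=\frac{P(\mathbf y_j\mid\mathbf v)\,P(\mathbf y_j\mid\mathbf u)}{P(\mathbf y_j)}.$$

By (R2) and decomposition, $y_1,\dots,y_\ell$ are mutually independent given $T_i$. Therefore

$$P(\mathbf v,\mathbf u,\mathbf y_1,\dots,\mathbf y_\ell)=\Bigl[P(\mathbf v)\prod_jP(\mathbf y_j\mid\mathbf v)\Bigr]\Bigl[P(\mathbf u)\prod_j\frac{P(\mathbf y_j\mid\mathbf u)}{P(\mathbf y_j)}\Bigr].$$

The first factor does not involve $\mathbf u$, and the second does not involve $\mathbf v$. This factorization gives $I(v,U|Y)$. ∎

Our conditional lower bounds use two standard hypotheses, which originate in [18].

**Definition 17** *The* Exponential Time Hypothesis (ETH) *states that 3-SAT on $M$ variables has no deterministic algorithm with running time $2^{o(M)}$.* Randomized SETH *states that, for every $\eta<2$, there is a $k$ such that $k$-SAT on $M$ variables has no bounded-error randomized algorithm with running time $O^*(\eta^M)$.*

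Our main theorem is the following.

**Theorem 18** *Consider* `STABLE-IMPLICATION` *with $n$ variables and premises of defect $d\le n-2$.*

*(a) A randomized algorithm decides it in time $O^*(3^{d/3})$ and polynomial space. If the implication holds, the algorithm always says so. Otherwise, it returns a binary counterexample with probability at least $2/3$.*

*(b) It is decidable deterministically in time $O^*((3/2)^{d+o(d)})$.*

*(c) It is coNP-complete, and it remains coNP-hard when $\mathcal C$ is required to be stable.*

*(d) Assume randomized SETH, and let $\gamma<3^{1/3}$. No bounded-error randomized algorithm decides it in time $O^*(\gamma^n)$, even when $\mathcal C$ is required to be stable. In particular, the base in (a) is then optimal.*

**Proof:** Write $c=I(A_0,B_0|C_0)$.

(a) Compute the list of Lemma 12 for $X_0=S-C_0$. For each coherent member, test whether $c$ cuts it. For each other member $Y$, run `eliminate`$(Y)$ independently $2\cdot3^{\lceil(d+1)/3\rceil}$ times, and test whether $c$ cuts a returned set. If a test succeeds for a set $X$, output the measure $P_X$ from the proof of Theorem 9. Otherwise, report that the implication holds. The time and space are as stated.

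Every tested set is coherent, so every output measure is a counterexample. Now suppose that the implication fails. By Theorem 9, there is a witness $W$. It lies in $X_0$, and hence in a listed set $Y$. Every coherent set between $W$ and $X_0$ is a witness. Thus, if $Y$ is coherent, its test succeeds. Otherwise $|Y|\le d+1$, and by Theorem 11 all runs on $Y$ fail with probability at most $e^{-2}<1/3$.

(b) We use the following theorem of [9]. Let an instance describe a family of subsets of a $k$-element universe, with membership decidable in polynomial time. Suppose one can decide in time $O^*(\lambda^\ell)$, for a constant $\lambda>1$, whether a given subset extends to a member by adding at most $\ell$ elements. Then non-emptiness of the family is decidable deterministically in time $O^*((2-1/\lambda)^{k+o(k)})$.

Treat the coherent members of the list as in (a). For each other member $Y$, apply the theorem to the family of sets $Z\subseteq Y$ for which $Y-Z$ is a witness. To decide an extension question, put $X=Y-Z$ and apply the first rule that fits.

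- If $X$ misses $A_0$ or $B_0$, answer no.
- If $X$ is coherent, answer yes.
- If $\ell=0$, answer no.
- Choose $a$ and $b$ as in Figure 1. By Lemma 8, every witness inside $X$ omits one of them. Recurse on $Za$ and $Zb$ with budget $\ell-1$.

Thus we may take $\lambda=2$ and $k\le d+1$.

(c) Membership in coNP follows from Theorem 9, as in [8]. For hardness, we encode a $k$-CNF formula with $M$ variables as a ternary system. We use the standard grouping of variables, as in [19].

Fix an integer $q\ge1$ and put $p=\lfloor q\log_23\rfloor$. Divide the propositional variables into $\lceil M/p\rceil$ groups of size at most $p$, and give each group $q$ positions. Since $3^q\ge2^p$, we can fix a surjection from $\{0,1,2\}^q$ onto the truth assignments of each group.

For each clause, consider all maps defined exactly on the positions of the groups that the clause meets. Put into $\Phi$ those whose decoded assignment falsifies the clause. There are at most $3^{qk}$ such maps per clause, and $\Phi$ has a solution if and only if the formula is satisfiable.

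For fixed $k$ and $q$, we obtain in polynomial time the set $\mathcal C(\Phi)$ over

$$n=3q\lceil M/p\rceil+2$$

variables. It is stable by Lemma 16. By Lemma 15 and Theorem 9, it implies $I(r,s|\emptyset)$ if and only if the formula is unsatisfiable. Taking $k=3$ and $q=1$ proves (c).

(d) Suppose that there is such an algorithm. We may assume $\gamma>1$. Since $\gamma^3<3$, we can choose $q$ with $\gamma^{3q}\le3^q/2<2^p$. Then $\eta=\gamma^{3q/p}$ is less than $2$ and does not depend on $k$. For every $k$, the reduction in (c) decides $k$-SAT in time $O^*(\gamma^n)=O^*(\eta^M)$. This contradicts randomized SETH. ∎

The hard instances are short descriptions of exponentially large closures. The next result shows that this is essential. It includes the polynomial-time decidability of implication from saturated statements [3,4].

**Corollary 19** `STABLE-IMPLICATION` *is decidable deterministically in time polynomial in $n$ and $|\mathcal C^\uparrow|$. In particular, implication from explicitly stable sets is in P.*

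**Proof:** A statement of defect $d$ contributes $2^d$ distinct statements to $\mathcal C^\uparrow$. Hence $2^d\le|\mathcal C^\uparrow|$ whenever $\mathcal C$ is non-empty. Apply Theorem 18(b). ∎

Under ETH, we can also locate the end of polynomial-time decidability on the scale of defects.

**Corollary 20** *Let $\delta(n)$ be an integer function computable in time polynomial in $n$. Restrict* `STABLE-IMPLICATION` *to premises of defect at most $\delta(n)$.*

*(a) If $\delta(n)=O(\log n)$, the problem is in P.*

*(b) If $\delta(n)/\log n\to\infty$, the problem is not in P unless ETH fails.*

*(c) If $\delta(n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, the problem is coNP-complete.*

*The lower bounds hold for stable sets of premises.*

**Proof:** Part (a) follows from Theorem 18(b). For the other parts, apply the reduction with $k=3$ and $q=1$. A formula with $M$ variables gives a stable instance with $3M+2$ variables and defect less than $3M$.

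Add a set $Z$ of new variables, and put $Z$ into the conditioning set of every premise and of the conclusion. This changes neither the defects nor the witnesses. It also preserves stability, as one sees by conditioning on each value of $Z$ of positive probability.

Choose the total number of variables to be the least $n\ge3M+2$ with $\delta(n)\ge3M$. In case (b) we have $n=2^{o(M)}$, so a polynomial-time algorithm would contradict ETH. In case (c), $n$ is polynomial in $M$. ∎

Apart from knowing $d$, the algorithm of Theorem 18(a) uses its premises only through *cut queries*. Such a query submits a set $X$. It receives the first premise that cuts $X$, in a fixed order of all CI statements, or the answer that there is none. For algorithms of this kind, the base is optimal without any hypothesis.

**Proposition 21** *Let $n=3N+2$. A randomized algorithm that accesses $\mathcal C$ only through cut queries and errs with probability at most $1/3$ needs at least $3^{N-1}$ queries in the worst case. This holds even for stable $\mathcal C$ of known defect.*

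**Proof:** Let $\Phi$ consist of all $3^N$ total maps. Then $\mathcal C(\Phi)$ implies $I(r,s|\emptyset)$, whereas $\mathcal C(\Phi-\{\beta\})$ does not, for any $\beta\in\Phi$. The second set arises from the first by deleting the statement $\sigma_\beta$ of type (R3). Both are stable and have defect $n-3$.

With the same random bits, the runs on these two sets coincide unless $\sigma_\beta$ is returned during the run on $\mathcal C(\Phi)$. If the algorithm makes at most $t$ queries, this event has probability at most $t/3^N$ for some $\beta$. The two acceptance probabilities differ by at least $1/3$. Hence $t\ge3^{N-1}$. ∎

Figure 2 collects the results.

| Premises | Upper bound | Lower bound |
|---|---|---|
| Saturated | P [3,4] | |
| Explicitly stable, or of defect $O(\log n)$ | P | |
| Stability imposed, defect $d$ | randomized $O^*(3^{d/3})$ | no smaller base, under randomized SETH |
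| Stable | randomized $O^*(3^{n/3})$ | coNP-hard; no smaller base, under randomized SETH |
| Unrestricted | | undecidable [1,2] |

Fig. 2. Complexity of CI implication relative to discrete probability measures.

## 6 Discussion and Future Work

We strengthened the coNP-completeness theorem of [8] to a running time whose base is optimal under randomized SETH. The exponential cost depends only on the number of variables that a premise omits. An irredundant equivalent subset in the sense of [8], with stability imposed, requires one implication test per premise. After the usual error reduction, it can therefore also be computed in randomized time $O^*(3^{d/3})$.

The algorithm applies to propositional satisfiability as well. Let $\neg K$ denote the disjunction of the negations of the variables in $K$. With new variables $r$ and $s$, translate non-tautological clauses $a\vee b\vee\neg K$, $a\vee\neg K$, and $\neg K$ into $I(a,b|K)$, $I(a,r|K)$, and $I(r,s|K)$, respectively. The witnesses for the conclusion $I(r,s|\emptyset)$ consist of $r$, $s$, and the false variables of a satisfying assignment. Thus CNF formulas with at most two positive literals per clause, and any number of negative literals, are decidable in randomized time $O^*(3^{n/3})$.

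Two questions remain open. The first is whether the base $3^{1/3}$ can be attained deterministically; our deterministic base is $3/2$. The second concerns conditioning sets of bounded size. The reduction for Theorem 18(d) uses conditioning sets whose size depends on $k$ and $q$, and we do not know the optimal base when their size is bounded by a given constant.
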